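# Optimal Privacy Cost of Distributed Machine Learning over Networks under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Nodes that train a classifier together can leak their data through every message they send. Zhang and Zhu showed that dual variable perturbation makes each single iteration of distributed empirical risk minimization (ERM) $\alpha$-differentially private, with a sample requirement that does not decrease with the size of the network. This paper gives an algorithm for the same problem whose *entire transcript* satisfies pure $\alpha$-differential privacy. With $P$ nodes, $B$ i.i.d. records per node, dimension $d$ and a reference classifier of norm at most $M$, its excess expected loss is, up to logarithmic factors,

$$M\left(\frac{1}{\sqrt{\alpha PB}}+\frac{\sqrt d}{\alpha\sqrt P\,B}+\frac{d}{\alpha PB}\right).$$

We prove that the last two terms are necessary for all interactive protocols. The whole bound is optimal when $\alpha$ is constant, and for every $\alpha\le 1$ when $\alpha B\le d+d^2/P$. In these ranges, at most $d$ mutually distrustful nodes learn as well as a trusted curator holding all the data, and at least $d$ nodes attain the rate previously known under approximate privacy. Both conclusions fail if the nodes have different distributions.

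## 1. Introduction

*Distributed machine learning* lets the nodes of a network fit a common model without pooling their records. Their messages still depend on those records, and they may be read by other nodes or by an outsider. Differential privacy [2] limits what such an adversary can infer. Its original, *pure* form allows no probability of failure.

Zhang and Zhu [1] studied this problem for linear classifiers. Their *dual variable perturbation* (DVP) adds noise at each step of the alternating direction method of multipliers (ADMM). Their main result (Theorems 1 and 4 of [1], with the loss scale $C^R$ set to one) is that each iteration is $\alpha$-differentially private, and that

$$B\gtrsim\max\left\{\frac{M^2\ln(1/\delta)}{a^2},\ \frac{Md\ln(d/\delta)}{\alpha a},\ \frac{c_1M^2}{\alpha a}\right\}\tag{1}$$

records per node give excess loss $a$ with probability $1-2\delta$, apart from an optimization error. Here $c_1$ bounds the second derivative of the loss. The privacy loss adds up over the iterations, and (1) does not improve when more nodes take part.

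We show that one budget $\alpha$ can cover all iterations, and that, up to logarithmic factors,

$$B\gtrsim \frac{M^2}{\alpha Pa^2}+\frac{M}{\alpha a}\left(\sqrt{\frac dP}+\frac dP\right)\tag{2}$$

records per node suffice. Our contributions are the following.

**(i)** We introduce *sample-wise dual variable perturbation*. It randomizes one scalar per record and then completes the noise to a public covariance matrix. It satisfies pure privacy for any number of adaptive rounds, yet on typical data it is close in total variation to a Gaussian mechanism.

**(ii)** We use this mechanism first to learn a suitable covariance matrix and then to train the classifier, which proves (2). The dimension-dependent term of (1) is divided by $\min\{P,\sqrt{dP}\}$. No smoothness is needed, and the algorithm runs in expected polynomial time.

**(iii)** We prove a lower bound for all interactive protocols. It differs from (2) only by the factor $1/\alpha$ in the first term. This determines the sample complexity, up to logarithmic factors, whenever $\alpha$ is constant or $d+\sqrt{dP}\ge M/a$. We do not close the gap in the remaining range.

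**(iv)** We show that the common distribution assumed in [1] is essential. Without it, the error can be larger by a factor of order $\min\{\sqrt P,\sqrt d\}$.

### 1.1 Related Work

DVP builds on the objective perturbation of Chaudhuri, Monteleoni and Sarwate [3]. Later private versions of ADMM account for the total privacy loss by composition over the iterations [4], [5].

The closest results are those of Lowy and Razaviyayn [6] and Gao, Lowy, Zhou and Wright [7]. They protect the whole transcript under *approximate* $(\alpha,\delta_0)$-privacy and obtain the excess loss

$$\widetilde O\left(\frac{M}{\sqrt{PB}}+\frac{M\sqrt{d\ln(1/\delta_0)}}{\alpha\sqrt P\,B}\right).\tag{3}$$

Their results cover general Lipschitz convex losses, and [7] allows the nodes to have different distributions. A matching lower bound for compositional protocols is in [6]. The bound (3) gives nothing at $\delta_0=0$.

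Under pure privacy, two extreme cases are classical. The privacy cost is $Md/(\alpha B)$ for one node [8], and $M\sqrt{d/P}/\alpha$ for one record per node [9]. Between them, averaging independent perturbations of the usual size leaves an error of order $Md/(\alpha\sqrt P B)$. Theorem 5 below shows that, when $\alpha B\ge d$, no method that also handles different distributions can improve on this. To our knowledge, the smaller cost in (2) is new even for estimating the mean of a distribution on the unit ball.

Lin et al. [10] convert approximate privacy to pure privacy, at the price of replacing $\ln(1/\delta_0)$ by roughly the dimension of the released object. A pure private exponential mechanism that approximates a Gaussian release is used in [11] for vertically distributed covariance estimation. Our mechanism has a similar aim, but it is constructed differently and answers adaptive queries.

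We borrow several ideas:

- Subsampling turns a one-sided likelihood bound into two-sided privacy, as observed by Ghazi et al. [12].
- Retiring a record when its own budget is spent follows the individual filters of Feldman and Zrnic [13].
- Stopping a repeated trial at random follows Liu and Talwar [14].
- Refining a covariance bound in stages follows the recursive preconditioning of Kamath et al. [15].
- Corollary 3.1 uses random projection as in Arora et al. [16].
- The lower bounds combine the distributional group privacy of Karwa and Vadhan [17] with the product structure of transcripts, which Joseph et al. [18] used for local privacy.

### 1.2 Organization of the Paper

Section 2 sets up the learning problem and the privacy requirement. Section 3 describes the mechanism and the learning algorithm. Section 4 gives the upper and lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

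## 2. Problem Statement

The network is a connected undirected graph on the nodes $\mathcal P=\{1,\dots,P\}$. Node $p$ holds a dataset $D_p$ of $B$ labeled points $(x,y)\in\mathbb R^d\times\{-1,1\}$. If the sizes differ, let $B$ be the smallest and discard the surplus. A classifier $f\in\mathbb R^d$ incurs the loss $\mathcal L(yf^Tx)$. This depends on the point only through $u=yx$, which we call a *record*.

**Assumption 1.** The loss $\mathcal L:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz. We write $\mathcal L'$ for its right derivative.

**Assumption 2.** Every record satisfies $\|u\|\le1$.

**Assumption 3.** The $PB$ records are independent and have a common unknown distribution $\mathbb P$.

All three are implied by the assumptions of [1]. Assumption 3 is used only for accuracy.

Throughout, $0<\alpha\le1$ and $0<\delta\le1/4$. The parameter $\delta$ is the probability of an inaccurate output and plays no part in the privacy guarantee. We set

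$$\ell=\ln(20dPB/\delta),\qquad q=\alpha/13 .$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1 Distributed ERM

A *protocol* has finitely many steps. At each step one node, determined by the earlier messages, sends a message. The message is computed from the earlier messages, the node's data and its private randomness. The private randomness of different nodes is independent, and a node may speak any number of times. The *transcript* $\Pi$ is the list of all messages, and the output classifier $\bar f$ is a function of $\Pi$. Since the graph is connected, messages can be relayed, so we treat them as broadcasts.

Let $C(f)=\mathbb E_{u\sim\mathbb P}\,\mathcal L(f^Tu)$ be the expected loss, and let the reference classifier $f^0$ minimize $C$ over $\|f\|\le M$. A protocol is *$(a,\delta)$-accurate* if, for every $\mathbb P$,

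$$\Pr\big[C(\bar f)\le C(f^0)+a\big]\ge1-\delta .$$

It is *restricted* if $\|\bar f\|\le M$ always holds. An *unrestricted* protocol may output any $\bar f\in\mathbb R^d$.

### 2.2 Privacy Concerns

The adversary sees the complete transcript and may know every record but one.

**Definition 1.** A protocol is *$\alpha$-private* if, for any two collections of datasets $\hat D,\hat D'$ that differ in one record of one node, and every measurable set $S$,

$$\Pr[\Pi\in S\mid\hat D]\le e^\alpha\Pr[\Pi\in S\mid\hat D'].$$

Every iterate of our algorithm is a function of $\Pi$. Definition 1 therefore gives the dynamic differential privacy of [1] at each iteration, and it gives the same bound for all iterations jointly.

## 3. Privacy Preservation over All Iterations

### 3.1 Sample-wise Dual Variable Perturbation

The gradient of the empirical loss has the form $\sum_i b_iu_i$. Up to sign, the scalar $b_i=\mathcal L'(f^Tu_i)$ is the Fenchel dual variable of record $i$. We replace $b_i$ by a random scalar $Y_i$, and add Gaussian noise with covariance $A-\sum_iu_iu_i^T$ for a public matrix $A$.

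If $Y_i$ is standard normal, the term $Y_iu_i$ restores exactly the covariance that was subtracted for record $i$. The message then has the same law as if that record were absent. So privacy reduces to comparing one scalar sequence with white noise, and the node can track this likelihood ratio exactly.

Let $\xi$ be a standard normal variable and $\varphi$ its density. For $b\in\mathbb R$ define

$$h_b(y)=\begin{cases}e^{by-b^2/2},&|by|\le1,\\ \mathbb E\big[e^{b\xi-b^2/2}\,\big|\,|b\xi|>1\big],&|by|>1.\end{cases}$$

Then $h_0\equiv1$, and $h_b\varphi$ is a probability density. To sample from it, draw $Y=b+\xi$. If $|bY|>1$, replace $Y$ by a fresh standard normal variable conditioned on $\{y:|by|>1\}$.

For a set $J$ of record indices, write $G_J=\sum_{i\in J}u_iu_i^T$.

**Algorithm 1: One session, as run by node $p$**

*Input:* a batch of $n$ records, a public matrix $A\succ0$ and a number of rounds $T$. In round $t$ the node has a query $\psi_{p,t}:\mathbb R^d\to\mathbb R$, determined by the messages sent before that round.

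1. Repeat until stopped:
   - With probability $e^{-\ell}$, set $J=\emptyset$ and stop.
   - Otherwise form $J$ by including each index independently with probability $q$, and stop if $G_J\preceq A$.
2. Set $W_i=1$ for every $i\in J$.
3. For $t=1,\dots,T$:
   - For each $i\in J$, let $b_{i,t}=\psi_{p,t}(u_i)$ if $W_i\le2$, and $b_{i,t}=0$ otherwise. Draw $Y_{i,t}$ from $h_{b_{i,t}}\varphi$ and multiply $W_i$ by $h_{b_{i,t}}(Y_{i,t})$.
   - Draw $\zeta_{p,t}\sim\mathcal N(0,A-G_J)$ and broadcast

$$Z_{p,t}=\sum_{i\in J}Y_{i,t}u_i+\zeta_{p,t}.$$

All draws use fresh randomness, and only the vectors $Z_{p,t}$ are released.

**Theorem 1.** *Suppose that the nodes access their data only through sessions on fixed, disjoint batches, and that the matrix and length of each session are determined by the earlier transcript. Then the protocol is $\alpha$-private, whatever the queries and the numbers of rounds. The guarantee for a node holds even if all other nodes deviate from the protocol.*

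**Proof: See Appendix A.**

To analyze accuracy, we compare a session with an ideal *Gaussian session*. There, node $p$ forms $J_p$ by including each index independently with probability $q$, performs no test, and broadcasts

$$Z_{p,t}=\sum_{i\in J_p}\psi_{p,t}(u_i)\,u_i+\mathcal N(0,A),\tag{4}$$

with independent noise for each node and round.

**Theorem 2.** *Fix the batches and the transcript before the session. Suppose that*

$$\sum_{t=1}^T\psi_{p,t}(u)^2\le\frac1{32\ell}\tag{5}$$

*for every node $p$, every record $u$ in its batch and every sequence of messages. Then the total variation distance between the messages of the session and those of the Gaussian session is at most*

$$\sum_{p}\Pr[G_{J_p}\not\preceq A]+P(1+2n)e^{-\ell}.$$

**Proof: See Appendix B.**

### 3.2 Noise Calibration and Training

Theorem 2 requires $A$ to dominate the matrices $G_{J_p}$, while accuracy requires $\operatorname{tr}A$ to be small. Under Assumption 3 one matrix serves all the nodes, so they can share the work of finding it. About $d$ noisy matrix-vector products are needed in each stage, or about $d/P$ per node. This is the source of the term $d/P$ in (2).

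Let $K_0\ge1$ be an absolute constant, fixed in Appendix C, and set

$$R=\lceil\log_2B\rceil,\quad n=\Big\lfloor\frac B{R+1}\Big\rfloor,\quad \nu=qn,\quad m=\Big\lceil K_0\Big(\ell+\frac dP\Big)\Big\rceil,\quad\sigma^2=160\,m\ell .$$

Note that $n\ge1$ for every $B\ge1$. Write $\operatorname{sym}X=(X+X^T)/2$. For symmetric $X$, let $[X]_+$ be $X$ with its negative eigenvalues replaced by zero.

**Algorithm 2: Private distributed learning**

Each node splits its data into disjoint batches $0,\dots,R$ of size $n$.

*Calibration.* Set $A_0=(2\nu+\sigma^2)I$. For $r=0,\dots,R-1$:

1. Each node $p$ broadcasts independent vectors $g_{p,1},\dots,g_{p,m}\sim\mathcal N(0,I)$.
2. The nodes run a session of $m$ rounds on batch $r$, with matrix $A_r$ and queries $\psi_{p,t}(u)=g_{p,t}^TA_r^{-1/2}u$.
3. Every node computes

$$\hat H_r=\operatorname{sym}\Big(\frac1{Pm}\sum_{p,t}Z_{p,t}\,g_{p,t}^TA_r^{1/2}\Big),\qquad A_{r+1}=2\big[\hat H_r+A_r/8\big]_++\sigma^2I .$$

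*Training.* Set $f_1=0$ and

$$N=P\nu,\quad T=\lceil N\rceil,\quad\beta=\frac1{\sqrt{32\ell T}},\quad\rho^2=\frac{P\operatorname{tr}A_R}{(\beta N)^2},\quad\eta=\frac M{\sqrt{T(1+\rho^2)}} .$$

Run one session of $T$ rounds on batch $R$, with matrix $A_R$ and queries $\psi_{p,t}(u)=\beta\mathcal L'(f_t^Tu)$. After round $t$, let $f_{t+1}$ be the projection of

$$f_t-\frac\eta{\beta N}\sum_pZ_{p,t}$$

onto the ball $\|f\|\le M$.

*Output:* $\bar f=\frac1T\sum_{t=1}^Tf_t$.

The updates use only sums over the nodes, which can be accumulated along a spanning tree. On any dataset, Step 1 of Algorithm 1 makes at most $e^\ell$ trials in expectation. With exact real arithmetic and sampling, the expected running time is therefore polynomial in $d$, $P$, $B$ and $1/\delta$.

## 4. Performance Analysis

### 4.1 Performance of the Private Algorithm

The following is our main result.

**Theorem 3.** *Algorithm 2 is $\alpha$-private and restricted. Under Assumptions 1–3, with probability at least $1-\delta$,*

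$$C(\bar f)-C(f^0)\lesssim M\left(\frac{\ell^{3/2}}{\sqrt{\alpha PB}}+\frac{\ell^3\big(\sqrt{dP}+d\big)}{\alpha PB}\right).\tag{6}$$

*In particular, there is an absolute constant $K$ such that it is $(a,\delta)$-accurate whenever*

$$B\ge K\ell^3\left(\frac{M^2}{\alpha Pa^2}+\frac M{\alpha a}\Big(\sqrt{\frac dP}+\frac dP\Big)\right).\tag{7}$$

**Proof: See Appendix C.**

As in [1], the output need not be confined to the ball. The dimension can then be capped.

**Corollary 3.1.** *Let $a\le M$. There is an $\alpha$-private unrestricted protocol that is $(a,\delta)$-accurate under (7), with a larger $K$ and with $d$ replaced by $\min\{d,\lceil K(M/a)^2\ln(1/\delta)\rceil\}$.*

*Proof.* Let $k=\lceil K_1(M/a)^2\ln(1/\delta)\rceil$ with $K_1$ large. We may assume $k<d$. One node broadcasts a $k\times d$ matrix $\Phi$ with independent $\mathcal N(0,1/k)$ entries. Each record $u$ is replaced by $\Phi u/3$ if $\|\Phi u\|\le3$, and by $0$ otherwise. The nodes run Algorithm 2 with radius $9M$, obtain $\bar w$, and output $\Phi^T\bar w/3$. Theorem 1 gives privacy.

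Let $C_\Phi$ be the expected loss for the new records. For $\|w\|\le9M$,

$$|C(\Phi^Tw/3)-C_\Phi(w)|\le3M\,\mathbb E_u\big[\|\Phi u\|\,\mathbf 1\{\|\Phi u\|>3\}\big].$$

For $\|v\|\le1$ we have $\Pr[\|\Phi v\|>3]\le e^{-k}$, by (F1) in Appendix C. By Cauchy–Schwarz, the right side above has mean at most $3Me^{-k/2}$, so it is at most $a$ with probability $1-\delta$. Also, $w^0=3\Phi f^0$ has norm at most $9M$ with probability $1-\delta$.

For fixed $u$, the variable $(\Phi f^0)^T\Phi u-(f^0)^Tu$ is an average of $k$ independent centered subexponential variables of scale $O(M)$. Its $L^r$ norm is thus $O(M\sqrt{r/k})$ for $1\le r\le k$. By Minkowski's inequality, the same bound holds for $C(\Phi^Tw^0/3)-C(f^0)$. Markov's inequality with $r=\ln(1/\delta)$ bounds this difference by $a$ with probability $1-\delta$.

Together with Theorem 3 applied conditionally on $\Phi$, the excess loss is at most $4a$ with probability $1-4\delta$. Rescale $a$ and $\delta$. ∎

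### 4.2 Limits of All Private Protocols

**Theorem 4.** *Let $a\le M/16$. Put $k=d$ for restricted protocols and $k=\min\{d,M^2/a^2\}$ for unrestricted protocols. If every loss satisfying Assumption 1 admits an $\alpha$-private, $(a,1/4)$-accurate protocol of the given kind, then*

$$B\gtrsim\frac{M^2}{Pa^2}+\frac M{\alpha a}\left(\sqrt{\frac kP}+\frac kP\right).\tag{8}$$

*The same conclusion holds if only nonnegative, smooth, strictly convex losses are considered, with no prescribed bound on the second derivative.*

**Proof: See Appendix D.**

**Corollary 4.1.** *Let $a\le M/16$. Suppose that $\alpha$ is bounded below by a constant, or that $d+\sqrt{dP}\ge M/a$. Then the right side of (8) is the optimal number of records per node, up to factors polylogarithmic in $d$, $P$, $M/a$ and $1/\alpha$.*

*Proof.* Apart from logarithms, Theorem 3 and Corollary 3.1 differ from (8) only in the term $M^2/(\alpha Pa^2)$. In the first case, this has the order of the first term of (8). In the second case $k+\sqrt{kP}\ge M/a$, so it is at most the second term. ∎

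The next table compares the dimension-dependent part of the excess loss, without logarithmic factors and in units of $M/(\alpha B)$.

| Method | Protected object | Privacy | Cost |
|---|---|---|---|
| DVP [1] | one iteration | pure | $d$ |
| Noisy gradients [6], [7] | transcript | approximate | $\sqrt{d/P}$ |
| Trusted curator [8] | final output | pure | $d/P$ |
| Algorithm 2 | transcript | pure | $\sqrt{d/P}+d/P$ |

Demanding pure privacy and removing the curator thus costs only the larger of the two separate prices. Under approximate privacy, the rate (3) persists when the nodes have different distributions [7]. Our last theorem shows that this is false under pure privacy.

**Theorem 5.** *Let $\mathcal L(z)=-z$. Let node $p$ draw its records from its own distribution $\mathbb P_p$, and let $C$ be the average of the $P$ expected losses. For every restricted $\alpha$-private protocol there are $\mathbb P_1,\dots,\mathbb P_P$ such that*

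$$\mathbb E\,C(\bar f)-\min_{\|f\|\le M}C(f)\ge\frac M{\sqrt{8P}}\min\Big\{1,\frac d{32\alpha B}\Big\}.$$

**Proof: See Appendix E.**

For example, take $\alpha=M=1$ and $P=B=d$. The optimal excess loss is $\widetilde\Theta(1/d)$ with a common distribution, and $\Omega(1/\sqrt d)$ without one. The bound (1) gives no nontrivial guarantee here.

## 5. Conclusion

We have given a distributed algorithm for linear classifiers whose whole transcript satisfies pure differential privacy. Its dimension-dependent cost, $M(\sqrt{dP}+d)/(\alpha PB)$, is optimal up to logarithmic factors. The algorithm perturbs the dual variable of each record and hides the records in a noise covariance that the nodes learn together.

Two questions remain open. First, subsampling puts a factor $1/\alpha$ in the first term of (7). When $\alpha$ is small and $d+\sqrt{dP}<M/a$, our upper and lower bounds can differ by up to this factor. If moreover $\alpha P<1$ and $dP<M/a$, this term can exceed the per-iteration requirement (1). Second, the mechanism relies on the gradient of each record keeping a fixed direction, and we do not know whether (6) extends to arbitrary convex losses.

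## Appendix A: Proof of Theorem 1

*Step 1: $W_i\le11$ at all times.* If $|by|\le1$, then $h_b(y)\le e$. Now let $b\ne0$. Conditionally on $|b\xi|>1$, the overshoot $|\xi|-1/|b|$ has density proportional to $e^{-z/|b|}e^{-z^2/2}$ on $z>0$. Since $e^{-z/|b|}$ is decreasing, the overshoot is stochastically smaller than $|\xi|$. Hence

$$\mathbb E\big[e^{b\xi-b^2/2}\,\big|\,|b\xi|>1\big]\le e^{1-b^2/2}\,\mathbb Ee^{|b\xi|}\le2e .$$

So $h_b\le2e$ everywhere. The value $W_i$ changes only when it is at most $2$, and therefore never exceeds $4e<11$.

*Step 2: adding one selected record.* Let the two inputs differ in record $i$ of node $p$. If this record is in no batch, there is nothing to prove. Otherwise it is used in one session only. Everything before that session has the same law under both inputs, and we condition on it. This fixes $A$ and $T$.

Call $J$ *feasible* if $G_J\preceq A$. Every subset of a feasible set is feasible. For feasible $J$, let $Q_J$ be the law of the rest of the transcript, including later sessions, when node $p$ selects $J$. If $i\notin J$, neither $Q_J$ nor the feasibility of $J$ depends on $u_i$. We claim that

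$$Q_{J\cup\{i\}}\le11\,Q_J\qquad\text{whenever }i\notin J\text{ and }J\cup\{i\}\text{ is feasible.}\tag{9}$$

Compare the execution that selects $J\cup\{i\}$ with a reference execution. The reference execution is identical, except that each $Y_{i,t}$ is a fresh standard normal variable. All other conditional laws agree. The likelihood ratio of the two executions, with all hidden variables included, is therefore $\prod_th_{b_{i,t}}(Y_{i,t})$. This is the final value of $W_i$, which is at most $11$.

In the reference execution, $Y_{i,t}$ and $\zeta_{p,t}$ affect the messages only through $Y_{i,t}u_i+\zeta_{p,t}$. This vector is independent of the past and of the other draws in round $t$. It is centered Gaussian with covariance

$$u_iu_i^T+A-G_{J\cup\{i\}}=A-G_J .$$

The rule for each other record uses only that record, its own earlier draws and the transcript. So the reference transcript has law $Q_J$, which proves (9).

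*Step 3: averaging over the selection.* Put $\tau=e^{-\ell}$, and let $\chi(J)$ be the indicator of feasibility. For $J\not\ni i$, put $\omega(J)=q^{|J|}(1-q)^{n-1-|J|}$. Summing over the number of trials, the probability of an event $S$ is $U/V$, where

$$U=\tau Q_\emptyset(S)+(1-\tau)\sum_{J\not\ni i}\omega(J)\Big[(1-q)\chi(J)Q_J(S)+q\,\chi(J\cup\{i\})Q_{J\cup\{i\}}(S)\Big].$$

Terms for infeasible sets are zero, and $V$ is the same expression with $S$ the whole space. Define

$$U_0=\tau Q_\emptyset(S)+(1-\tau)\sum_{J\not\ni i}\omega(J)\chi(J)Q_J(S),$$

and define $V_0>0$ in the same way with $S$ the whole space. Neither depends on $u_i$. By (9) and $\chi(J\cup\{i\})\le\chi(J)$,

$$(1-q)U_0\le U\le(1+10q)U_0,\qquad(1-q)V_0\le V\le V_0 .$$

The probabilities of $S$ under the two inputs thus differ by a factor of at most

$$\frac{1+10q}{(1-q)^2}\le\exp\Big(10q+\frac{2q}{1-q}\Big)\le e^{13q}=e^\alpha .$$

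Integrating over the past completes the proof. No step used the way in which the other nodes choose their messages. ∎

## Appendix B: Proof of Theorem 2

Use the set $J_p$ of the Gaussian session as the first set drawn by node $p$ in Algorithm 1. Every node selects this set, and finds it feasible, except with probability at most $Pe^{-\ell}+\sum_p\Pr[G_{J_p}\not\preceq A]$. Condition on such sets.

Take independent standard normal variables $\xi_{i,t}$, one for each selected record and round, and independent vectors $\zeta_{p,t}\sim\mathcal N(0,A-G_{J_p})$. The Gaussian session can be realized as

$$Z_{p,t}=\sum_{i\in J_p}(b_{i,t}+\xi_{i,t})u_i+\zeta_{p,t},\qquad b_{i,t}=\psi_{p,t}(u_i).$$

Run Algorithm 1 with the same $\zeta_{p,t}$, using $\xi_{i,t}$ for the initial draw of $Y_{i,t}$. The two sessions agree until some initial draw is replaced or some $W_i$ exceeds $2$.

In the Gaussian session let $S_{i,t}=\sum_{j\le t}b_{i,j}\xi_{i,j}$, and put $v=1/(32\ell)$. Each $b_{i,j}$ is determined before round $j$, so

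$$\exp\Big(\lambda S_{i,t}-\frac{\lambda^2}2\sum_{j\le t}b_{i,j}^2\Big)$$

is a martingale for every real $\lambda$. The maximal inequality with $\lambda=\pm1/(4v)$, together with (5), gives

$$\Pr\Big[\max_t|S_{i,t}|>\tfrac14\Big]\le2e^{-1/(32v)}=2e^{-\ell}.$$

Suppose that none of these at most $Pn$ events occurs. Then $|b_{i,t}(b_{i,t}+\xi_{i,t})|\le v+\frac12\le1$ for all $i$ and $t$. By induction on $t$, no draw is replaced, and after round $t$

$$\ln W_i=S_{i,t}+\tfrac12\sum_{j\le t}b_{i,j}^2\le\tfrac14+\tfrac v2<\ln2 .$$

The two sessions therefore send the same messages. ∎

## Appendix C: Proof of Theorem 3

We use four standard facts.

**(F1)** [19] If $e_1,\dots,e_T$ are i.i.d. centered Gaussian vectors with $\mathbb E\|e_t\|^2\le\rho^2$, then $\Pr[\sum_t\|e_t\|^2>5T\rho^2]\le e^{-T}$.

**(F2)** [20] If $X_i$ are independent centered symmetric $d\times d$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le v$, then
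$$\Pr\Big[\Big\|\sum_iX_i\Big\|\ge z\Big]\le2d\exp\Big(-\frac{z^2/2}{v+bz/3}\Big).$$

**(F3)** [21] A product of two centered Gaussian variables, each of variance at most $2$, is subexponential with an absolute scale. An average of $j$ independent such products deviates from its mean by more than $1/32$ with probability at most $2e^{-cj}$, for an absolute $c>0$. Also, there is a set of at most $9^d$ unit vectors $w$ such that $\|X\|\le2\max_w|w^TXw|$ for every symmetric $X$.

**(F4)** [22] Under Assumptions 1–3, with probability at least $1-e^{-\ell}$, the average loss on $j$ records is within $O(M\sqrt{\ell/j})$ of $C(f)$ for all $\|f\|\le M$.

Let $H=\nu\,\mathbb E[uu^T]$. This is the mean of $G_{J_p}$ in a Gaussian session, and $\operatorname{tr}H\le\nu$. Call a matrix $A$ *valid* if $A\succeq2H+\sigma^2I$. The proof rests on Lemmas 6 and 7, which follow it.

*Proof (Theorem 3).* Every $A_r$ is positive definite and determined by the transcript, so privacy follows from Theorem 1. The output is an average of points of the ball, so the protocol is restricted.

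Since $R+1\le2\ell$ and $n\ge B/(2(R+1))$, we have $N\ge\alpha PB/(52\ell)$. It therefore suffices to prove

$$C(\bar f)-C(f^0)\lesssim M\left(\frac\ell{\sqrt N}+\frac{\ell^2(\sqrt{dP}+d)}N\right).\tag{10}$$

The left side is at most $2M$, so we may assume $N\ge12\ell$. Adding a constant to the loss, we may also assume $\mathcal L(0)=0$.

*Calibration.* The matrix $A_0$ is valid. By Lemma 7 and induction, except with probability $13RdPn\,e^{-\ell}$, every $A_r$ is valid and

$$\operatorname{tr}A_{r+1}\le2\nu+d\sigma^2+\tfrac12\operatorname{tr}A_r .$$

Since $2^R\ge B\ge\nu$ and $\sigma^2\ge2$, this gives

$$\operatorname{tr}A_R\le2(2\nu+d\sigma^2)+2^{-R}d(2\nu+\sigma^2)\le4(\nu+d\sigma^2).\tag{11}$$

Condition on a calibration transcript with these properties. Batch $R$ is independent of it.

*Passing to the Gaussian session.* The training queries satisfy (5), because $T\beta^2=1/(32\ell)$. By Theorem 2 and Lemma 6, replacing the training session by the Gaussian session changes the law of $\bar f$ by at most $(2dP+P+2Pn)e^{-\ell}$ in total variation.

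In the Gaussian session, define

$$\overline C(f)=\frac1N\sum_p\sum_{i\in J_p}\mathcal L(f^Tu_i),$$

and let $\nabla\overline C$ be the subgradient formed with $\mathcal L'$. By (4),

$$\frac1{\beta N}\sum_pZ_{p,t}=\nabla\overline C(f_t)+e_t .$$

The $e_t$ are i.i.d. centered Gaussian vectors, independent of the records and of the sets $J_p$, and $\mathbb E\|e_t\|^2=\rho^2$.

*Generalization.* The number $N'$ of selected records is binomial with mean $N$. By the Chernoff bound, $|N'/N-1|\le\sqrt{3\ell/N}\le1/2$, except with probability $2e^{-\ell}$. Given the sets $J_p$, the selected records are i.i.d. from $\mathbb P$. Also $|C(f)|\le M$ on the ball. By (F4), except with a further probability $e^{-\ell}$,

$$\sup_{\|f\|\le M}|\overline C(f)-C(f)|\lesssim M\sqrt{\ell/N}.\tag{12}$$

On the same event, $\|\nabla\overline C(f)\|\le N'/N\le2$ for all $f$.

*Optimization.* Projection onto the ball does not increase the distance to $f^0$. Expanding $\|f_{t+1}-f^0\|^2$, summing over $t$ and using convexity gives

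$$T\big(\overline C(\bar f)-\overline C(f^0)\big)\le\frac{M^2}{2\eta}+\frac\eta2\sum_t\|\nabla\overline C(f_t)+e_t\|^2+\sum_te_t^T(f^0-f_t).$$

Since $T\ge\ell$, (F1) bounds the first sum by $8T+10T\rho^2$, except with probability $e^{-\ell}$. Given the past, each term of the second sum is centered Gaussian with variance at most $4M^2\rho^2$. That sum is therefore at most $2M\rho\sqrt{2T\ell}$, except with probability $e^{-\ell}$. With our choice of $\eta$,

$$\overline C(\bar f)-\overline C(f^0)\lesssim M\sqrt{\frac{\ell(1+\rho^2)}T}\le M\sqrt{\frac\ell N}+\frac{M\ell\sqrt{32P\operatorname{tr}A_R}}N .$$

By (11) and the definition of $\sigma^2$, we have $P\operatorname{tr}A_R\lesssim N+\ell^2(dP+d^2)$. Together with (12), this proves (10).

The training stage fails with probability at most $(2dP+P+2Pn+5)e^{-\ell}\le13dPn\,e^{-\ell}$. Since $(R+1)n\le B$, the total failure probability is at most $13dPB\,e^{-\ell}\le\delta$. ∎

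**Lemma 6.** *Let $A$ be a fixed valid matrix. In a Gaussian session on fresh batches, with probability at least $1-2dPe^{-\ell}$, every node $p$ satisfies*

$$\big\|A^{-1/2}(G_{J_p}-H)A^{-1/2}\big\|\le\tfrac1{16},$$

*and hence $G_{J_p}\preceq A$.*

*Proof.* The $n$ matrices $\mathbf 1\{i\in J_p\}A^{-1/2}u_iu_i^TA^{-1/2}$ are independent and positive semidefinite, and have norm at most $\sigma^{-2}$. Their means sum to $A^{-1/2}HA^{-1/2}\preceq I/2$. After centering, they satisfy (F2) with $b=\sigma^{-2}$ and $v=\sigma^{-2}/2$. For $z=1/16$, the probability in (F2) is at most $2de^{-\sigma^2/267}\le2de^{-\ell}$, since $m\ge2$. Take a union bound over the nodes. Finally, $H+A/16\preceq A$. ∎

**Lemma 7.** *Condition on the transcript before calibration stage $r$, and suppose that $A_r$ is valid. Then, with probability at least $1-13dPn\,e^{-\ell}$,*

$$2H+\sigma^2I\preceq A_{r+1}\preceq2H+\sigma^2I+\tfrac12A_r .$$

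*Proof.* Write $A=A_r$, and $\widetilde X=A^{-1/2}XA^{-1/2}$ for any matrix $X$. It is enough to show that

$$\big\|A^{-1/2}(\hat H_r-H)A^{-1/2}\big\|\le\tfrac18 .\tag{13}$$

Indeed, (13) gives $0\preceq H\preceq\hat H_r+A/8\preceq H+A/4$, and the claim follows from the definition of $A_{r+1}$.

For a fixed record $u$, the $m$ query values are i.i.d. centered Gaussian variables with variance $u^TA^{-1}u\le\sigma^{-2}$. By (F1), their squares sum to at most $5m/\sigma^2=1/(32\ell)$, except with probability $e^{-m}\le e^{-\ell}$. So (5) holds for all records, except with probability $Pne^{-\ell}$.

Apply Theorem 2 conditionally on the batches and the vectors $g_{p,t}$, and then average using Lemma 6. Passing to the Gaussian session changes the law of $\hat H_r$ by at most $(2dP+P+3Pn)e^{-\ell}$ in total variation.

In the Gaussian session, condition on batches and sets $J_p$ that satisfy the conclusion of Lemma 6. This excludes probability at most $2dPe^{-\ell}$, and it does not affect the law of the $g_{p,t}$. By (4),

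$$A^{-1/2}Z_{p,t}=\widetilde G_{J_p}\,g_{p,t}+\xi_{p,t},$$

where the $\xi_{p,t}\sim\mathcal N(0,I)$ are independent and $0\preceq\widetilde G_{J_p}\preceq I$. For a unit vector $w$,

$$w^TA^{-1/2}\hat H_rA^{-1/2}w=\frac1{Pm}\sum_{p,t}\big(w^T\widetilde G_{J_p}g_{p,t}+w^T\xi_{p,t}\big)\big(g_{p,t}^Tw\big).$$

The summands are independent. Each is a product of centered Gaussian variables of variance at most $2$, and has mean $w^T\widetilde G_{J_p}w$. By (F3),

$$\Big\|A^{-1/2}\hat H_rA^{-1/2}-\frac1P\sum_p\widetilde G_{J_p}\Big\|\le\frac1{16},$$

except with probability $2\cdot9^de^{-cPm}$. Since $Pm\ge K_0(\ell+d)$, this probability is at most $2e^{-\ell}$ for $K_0=\max\{1,(\ln9)/c\}$.

Combining this with Lemma 6 proves (13). The total failure probability is at most $(4dP+P+3Pn+2)e^{-\ell}\le13dPn\,e^{-\ell}$. ∎

## Appendix D: Proof of Theorem 4

For an integer $1\le j\le d$, let $\mathcal U=\{\pm1/\sqrt j\}^j$, placed in the first $j$ coordinates of $\mathbb R^d$. Let $\mathbb P_0$ be uniform on $\mathcal U$. For $s\in\mathcal U$ and $\gamma\in[0,1]$, let $\mathbb P_s$ return $s$ with probability $\gamma$, and a sample of $\mathbb P_0$ otherwise. Its mean is $\gamma s$. Let $\Pi_s$ and $\Pi_0$ be the laws of the transcript when all nodes sample from $\mathbb P_s$ and from $\mathbb P_0$, respectively.

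We use Lemma 8, proved below. We also use Khintchine's inequality [23]: for independent uniform signs $\varepsilon_i$, we have $\mathbb E|\sum_ic_i\varepsilon_i|\ge\|c\|/\sqrt2$.

*Proof (Theorem 4).* Put $\gamma=8a/M\le1/2$. In the unrestricted case, assume also that $j\le\gamma^{-2}$. Use the loss

$$\mathcal L(z)=\tfrac12(\lambda|z|-z),$$

with $\lambda=0$ in the restricted case and $\lambda=\gamma\sqrt j/4$ in the unrestricted case. Under $\mathbb P_s$ the expected loss is

$$C_s(f)=\tfrac12\big(\lambda\,\mathbb E_s|f^Tu|-\gamma f^Ts\big).$$

It depends only on the first $j$ coordinates of $f$, so we set the other coordinates to zero.

*An accurate output is correlated with $s$.* We claim that

$$C_s(f)<C_s(Ms)+2a\quad\Longrightarrow\quad f^Ts>\|f\|/12 .\tag{14}$$

In the restricted case, the hypothesis says that $f^Ts>M/2$, and $\|f\|\le M$.

In the unrestricted case, $\mathbb E_s|s^Tu|\le j^{-1/2}+\gamma\le2j^{-1/2}$. Hence $C_s(Ms)\le-\gamma M/4=-2a$, and the hypothesis gives $C_s(f)<0$. By Khintchine's inequality,

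$$\gamma f^Ts>\lambda(1-\gamma)\frac{\|f\|}{\sqrt{2j}}\ge\frac{\gamma\|f\|}{8\sqrt2}.$$

This proves (14).

*Correlation requires information.* Draw $s$ uniformly from $\mathcal U$, and consider the event $\bar f^Ts>\|\bar f\|/12$. If the transcript has law $\Pi_s$, this event has probability at least $3/4$. If the transcript has law $\Pi_0$ and is independent of $s$, symmetry and Hoeffding's inequality bound the probability by $\min\{1/2,e^{-j/288}\}$.

Let $\mathrm{kl}$ be the divergence between Bernoulli laws. The data processing inequality gives

$$\mathbb E_{s\sim\mathcal U}\,\mathrm{KL}(\Pi_s\|\Pi_0)\ge\max\Big\{\mathrm{kl}\big(\tfrac34\,\big\|\,\tfrac12\big),\ \frac j{384}-\ln2\Big\}\gtrsim j .\tag{15}$$

*The privacy terms.* Take $j=d$ in the restricted case, and $j=\min\{d,\lfloor\gamma^{-2}\rfloor\}$ in the unrestricted case. In both cases $j\gtrsim k$. Let $\epsilon=2\alpha\gamma B=16\alpha aB/M$. Lemma 8 and (15) give $P\epsilon\gtrsim k$ and $P\epsilon^2\gtrsim k$. Therefore $\epsilon\gtrsim\sqrt{k/P}+k/P$, which is the second term of (8).

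*The statistical term.* Take $j=1$. Then $\mathrm{KL}(\mathbb P_s\|\mathbb P_0)\le\chi^2(\mathbb P_s\|\mathbb P_0)=\gamma^2$, so $\mathrm{KL}(\Pi_s\|\Pi_0)\le PB\gamma^2$. By (15), $B\gtrsim M^2/(Pa^2)$.

*Smooth losses.* Convolve $\max\{\mathcal L+M,0\}$ with a centered Gaussian density of standard deviation $a/2$. The result is nonnegative, smooth, strictly convex and 1-Lipschitz. It is at least $\mathcal L+M$ everywhere, and at most $\mathcal L+M+a/2$ on $[-M,M]$. An output with excess loss at most $a$ for this loss therefore satisfies the hypothesis of (14). The rest of the proof is unchanged. ∎

**Lemma 8.** *Consider an $\alpha$-private protocol, and let $\epsilon=2\alpha\gamma B$. If each node $p$ samples from $\mathbb P_{s_p}$, where $s_p\in\mathcal U\cup\{0\}$, then the transcript has a density $\prod_p\kappa_p^{s_p}(\pi)$ with respect to a fixed measure. The factors satisfy*

$$\big|\ln\big(\kappa_p^s(\pi)/\kappa_p^0(\pi)\big)\big|\le\epsilon .\tag{16}$$

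*Moreover, $\mathrm{KL}(\Pi_s\|\Pi_0)\le P\min\{\epsilon,\epsilon^2/2\}$.*

*Proof.* There are finitely many datasets with records in $\mathcal U$. So at each step, the conditional laws of the next message have densities with respect to a common kernel. Since the private randomness of different nodes is independent, each such law depends only on the earlier messages and the sender's data. Grouping the factors by sender, the density of the transcript is $\prod_p\kappa_p(\pi\mid D_p)$.

By privacy, the laws of the transcript for all these datasets are mutually absolutely continuous. After removing a common null set, all factors are positive, and changing one record of $D_p$ changes $\kappa_p(\pi\mid D_p)$ by a factor in $[e^{-\alpha},e^\alpha]$.

Let $\kappa_p^s(\pi)$ be the mean of $\kappa_p(\pi\mid D_p)$ over $D_p\sim\mathbb P_s^B$. The product formula follows from the independence of the datasets. Now change the laws of the $B$ records from $\mathbb P_0$ to $\mathbb P_s$, one at a time. Each change multiplies the mean by a factor in

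$$[\,1-\gamma+\gamma e^{-\alpha},\ 1-\gamma+\gamma e^\alpha\,]\subseteq[e^{-\alpha\gamma},e^{2\alpha\gamma}].$$

This proves (16).

Put $X_p=\ln(\kappa_p^s/\kappa_p^0)$, so that $\mathrm{KL}(\Pi_s\|\Pi_0)=\sum_p\mathbb E_{\Pi_s}X_p$. Each term is at most $\epsilon$. Also $\mathbb E_{\Pi_s}e^{-X_p}=1$, because $\kappa_p^0\prod_{p'\ne p}\kappa_{p'}^s$ is a probability density. Hoeffding's lemma and (16) then give

$$1\le\exp\big(-\mathbb E_{\Pi_s}X_p+\epsilon^2/2\big).$$

So each term is also at most $\epsilon^2/2$. ∎

## Appendix E: Proof of Theorem 5

Use the distributions of Appendix D with $j=d$ and $\gamma=\min\{1,d/(32\alpha B)\}$, so that $\epsilon\le d/16$. Draw $s_1,\dots,s_P$ independently and uniformly from $\mathcal U$, and give node $p$ the distribution $\mathbb P_{s_p}$. Then

$$C(f)=-\frac\gamma Pf^T\sum_ps_p .$$

Let $\mu_p=\mathbb E[s_p\mid\Pi]$. By (16), the law of $\Pi$ given $s_p$ has density at most $e^\epsilon$ relative to its law when node $p$ samples from $\mathbb P_0$. Hence the mutual information satisfies $I(s_p;\Pi)\le\epsilon$.

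The $d$ signs of $s_p$ are independent, so their mutual informations with $\Pi$ sum to at most $I(s_p;\Pi)$. Applying Pinsker's inequality to each sign gives

$$\mathbb E\|\mu_p\|^2\le\frac{2I(s_p;\Pi)}d\le\frac18 .$$

By the product formula of Lemma 8, the vectors $s_p$ are independent given $\Pi$. Thus $\mathbb E\,\mu_p^T\mu_{p'}=\mathbb E\,s_p^Ts_{p'}=0$ for $p\ne p'$. Since $\bar f$ is a function of $\Pi$ with norm at most $M$,

$$\mathbb E\,\bar f^T\sum_ps_p\le M\,\mathbb E\Big\|\sum_p\mu_p\Big\|\le M\sqrt{P/8}.$$

On the other hand, $\|z\|\ge\|z\|_1/\sqrt d$ for every $z\in\mathbb R^d$. Khintchine's inequality in each coordinate therefore gives $\mathbb E\|\sum_ps_p\|\ge\sqrt{P/2}$. The excess loss, averaged over $s_1,\dots,s_P$, is at least

$$\frac{\gamma M}P\Big(\sqrt{P/2}-\sqrt{P/8}\Big)=\frac{\gamma M}{\sqrt{8P}} .$$

Some choice of $s_1,\dots,s_P$ attains at least this average. ∎
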